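\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Normal Copulas Whose Diagonal Is a Mixture of Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the maximum of $n$ correlated standard normal variables is distributed exactly like the maximum of a random real number $N$ of independent ones, that is, $C(u,\dots,u)=\EE(u^N)$ for their copula. We assume that the correlations are nonnegative and that every principal submatrix of the correlation matrix has an inverse with nonnegative row sums. This covers homogeneous one-factor models, nested factor models, and convex correlation functions decreasing to zero. For three nonnegatively correlated variables the condition is also necessary. We deduce sharp bounds on the diagonal of these copulas, and we construct a Markov process that is dual to the Vasicek distribution.
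\end{abstract}

\section{Introduction}

A common way of handling many dependent variables is to replace them by an ``effective'' number of independent ones. For the diagonal of a copula, which is the distribution function of the largest coordinate, this means writing $C(u,\dots,u)\approx u^{\theta}$. The idea underlies the effective number of tests, cf.\ Cheverud (2001), and the extremal index, cf.\ Leadbetter (1983). For the normal copula no single exponent will do. Already for two variables with correlation $\varrho$ one needs $\theta=2$ near $u=1$ and $\theta=2/(1+\varrho)$ near $u=0$.

We will show that the idea becomes exact if the exponent is random. For a class of correlation matrices that we call admissible, in any dimension,
\begin{equation}
C(u,\dots,u)=\EE\left(u^N\right)\qquad\text{for all }u\in(0,1),
\label{eq_main}
\end{equation}
where the law of $N$ does not depend on $u$. The mean of $N$ is always the number of variables, and correlation spreads $N$ around this mean. In the homogeneous one-factor model with exponential default times, (\ref{eq_main}) says that the time to the first default is a mixture of exponentials.

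Our starting point is Meyer (2009), who reduced the bivariate normal copula to its diagonal and, refining Willink (2004), gave optimal bounds for the diagonal in terms of its derivative. His Theorem 5.2 will turn out to be the bivariate case of one consequence of (\ref{eq_main}), namely convexity of $\log C$ in $\log u$.

The closest earlier results known to us are limit theorems. Gumbel laws with a random shift were found by Mittal and Ylvisaker (1975) for stationary normal sequences, by Lalley and Sellke (1987) for branching Brownian motion, and by Biskup and Louidor (2016), among others, for the planar free field. Since $\Phi(x+y/x)^N\approx\exp(-N\Phi(-x)e^{-y})$ for large $x$, equation (\ref{eq_main}) has the same structure, but it holds in finite dimension and at every level. For other exact properties of the maximum cf.\ Turner and Whitehead (2014), on single crossing, and Mulgund (2026), who shows that $C(u,\dots,u)\equiv u^n$ forces independence. To our knowledge (\ref{eq_main}) is new even for $n=2$.

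The proof has two ingredients. The first is a recursion for normal integrals, which is classical, cf.\ Steck and Owen (1962) and the orthoscheme dissections in Miwa, Hayter and Kuriki (2003). The second is that $\varphi/\Phi$ has a completely monotone derivative as a function of $-\log\Phi$. This differs from the known complete monotonicity of Mills' ratio in its own argument, cf.\ Baricz (2008).

We first define admissibility, then state the representation and its converses, and then turn to bounds, concordance and related univariate distributions. All proofs are in the appendix.


\section{Definitions and basic properties}
\label{sec_basic}

As usual, $\varphi$ and $\Phi$ are the standard normal density and distribution function. Let $X=(X_1,\dots,X_n)$ be jointly normal with standard normal margins and correlation matrix $R=(\varrho_{ij})$. Throughout, $R$ is nonsingular. The variables $U_i:=\Phi(X_i)$ have the normal copula as their distribution function, and its diagonal is
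\[
\delta(u)=\delta(u;R):=\PP(U_1\leq u,\dots,U_n\leq u).
\]
For disjoint index sets $I$, $J$ we define the conditional diagonals
\[
g_{J|I}(u):=\PP\left(U_j\leq u\text{ for }j\in J\,\middle|\,U_i=u\text{ for }i\in I\right).
\]
For $I=\emptyset$ these are the diagonals of the margins. For $n=2$ we have $\delta'=2g$, where
\begin{equation}
g(u;\varrho):=g_{\{2\}|\{1\}}(u)=\Phi\left(\sqrt{\frac{1-\varrho}{1+\varrho}}\cdot\Phi^{-1}(u)\right)
\label{eq_g}
\end{equation}
is the function on which the bounds of Meyer (2009) are built.

We call $f$ a \emph{mixture of powers} if $f(u)=\int u^{\theta}\,\mu(d\theta)$ on $(0,1)$ for a finite nonnegative measure $\mu$ on $[0,\infty)$. A smooth function $h$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^kh^{(k)}\geq0$ for all $k\geq 0$. By Bernstein's theorem this holds if and only if $h$ is the Laplace transform of a nonnegative measure on $[0,\infty)$, which is then unique, cf.\ Schilling, Song and Vondra\v{c}ek (2012). Hence a bounded $f$ is a mixture of powers if and only if $s\mapsto f(e^{-s})$ is completely monotone. Sums, products and mixtures preserve complete monotonicity.

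Let $R_I$ be the principal submatrix on $I$ and $\one$ a vector of ones, and put
\[
\kappa_I:=\one^TR_I^{-1}\one,\qquad \kappa_\emptyset:=0,\qquad \kappa:=\one^TR^{-1}\one.
\]
We call $R$ \emph{admissible} if
\begin{equation}
\varrho_{ij}\geq0\ \text{ for all }i,j,\qquad\text{and}\qquad R_I^{-1}\one\geq0\ \text{ for all }I\neq\emptyset,
\label{eq_adm}
\end{equation}
where vector inequalities are read coordinatewise. The second requirement says that the minimum variance portfolio of any subset of the variables has no short positions. It is a finite form of Frostman's maximum principle in potential theory. The following examples are familiar from that theory; we verify them in Section \ref{proof_examples}.

\begin{theorem}
Each of the following conditions implies that $R$ is admissible.
\begin{itemize}
\item[(a)] $\varrho_{ik}\geq\min(\varrho_{ij},\varrho_{jk})\geq0$ for all $i,j,k$.
\item[(b)] The off-diagonal entries of $R^{-1}$ are nonpositive, and $R^{-1}\one\geq0$.
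\item[(c)] $\varrho_{ij}=K(|t_i-t_j|)$ for real numbers $t_i$ and a nonnegative, nonincreasing, convex function $K$ on $[0,\infty)$.
\item[(d)] All correlations are nonnegative, and $\sum_{j\neq i}\varrho_{ij}\leq1$ for every $i$.
\end{itemize}
\label{thm_examples}
\end{theorem}

Case (a) contains nonnegative equicorrelation and all nested factor models, among them each generation of a branching random walk with normal increments. Case (b) contains finite pieces of the standardized free field on $\mathbb{Z}^d$, $d\geq3$. Case (c) contains the Ornstein--Uhlenbeck process as well as processes with long memory.


\section{Formulas}
\label{sec_formulas}

We will always link the variables $u\in(0,1)$, $s>0$ and $x\in\RR$ by
\[
u=e^{-s}=\Phi(x),
\]
and we define
\[
r(s):=\frac{\varphi(x)}{\Phi(x)},\qquad V(s):=1-r(s)r'(s).
\]
The univariate fact behind all our results is proved in Section \ref{proof_uni}:

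\begin{theorem}
The functions $r'$, $r/s$, $V$, $s/r^2$, and $r^{-a}$ for $a\geq0$, are completely monotone in $s$. For $0\leq b\leq1$, the function $u\mapsto\Phi(b\,\Phi^{-1}(u))$ is a mixture of powers.
\label{thm_uni}
\end{theorem}

For $0<b\leq1$ we may therefore write $\Phi(bx)=\EE(\Phi(x)^{S(b)})$ with a positive random variable $S(b)$. In words, a centered normal variable with variance at least one is the maximum of a random real number of standard ones. The main result is proved in Section \ref{proof_main}:

\begin{theorem}
The matrix $R$ is admissible if and only if all functions $g_{J|I}$ are mixtures of powers. In that case there is a random variable $N$, unique in law, such that
\[
\delta(u)=\EE\left(u^N\right),\qquad\text{i.e.,}\qquad
\PP\left(\max_iX_i\leq x\right)=\EE\left(\Phi(x)^N\right)\quad\text{for all }x\in\RR.
\]
Its mean is $n$, and the smallest point of its support is $\kappa$.
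\label{thm_main}
\end{theorem}

The number $\kappa$ is the lower tail order of the copula, cf.\ Hua and Joe (2011). Thus the two exponents that describe the ends of the diagonal are the minimum and the mean of one distribution.

If $R$ is admissible and all vectors $R_I^{-1}\one$ are strictly positive, the proof yields a formula. For an ordering $\pi$ of the indices let $I_k:=\{\pi_1,\dots,\pi_k\}$, and let $S_1^\pi,\dots,S_n^\pi$ be independent, with $S_k^\pi$ distributed as $S(\sqrt{\kappa_{I_k}-\kappa_{I_{k-1}}})$. Then
\begin{equation}
\delta(u)=\sum_{\pi}\EE\left(u^{S_1^\pi+\dots+S_n^\pi}\prod_{k=1}^n\frac{S_k^\pi}{S_k^\pi+\dots+S_n^\pi}\right).
\label{eq_explicit}
\end{equation}

The converse in Theorem \ref{thm_main} uses the conditional diagonals. In dimension three $\delta$ alone suffices, as we show in Section \ref{proof_three}:

\begin{theorem}
Let $n=3$ and let all correlations be nonnegative. Then the following are equivalent: $\delta$ is a mixture of powers; $R$ is admissible; the numbers $1-\varrho_{ij}$ satisfy the triangle inequalities.
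\label{thm_three}
\end{theorem}

For example, take the correlation function $\exp(-|t|^\alpha)$ with $0<\alpha\leq2$. All its finite-dimensional diagonals are mixtures of powers if and only if $\alpha\leq1$. Indeed, it is convex on $[0,\infty)$ for $\alpha\leq1$, while for $\alpha>1$ the points $0,t,2t$ violate a triangle inequality when $t$ is small. For $n\geq4$ we do not claim that admissibility is necessary for (\ref{eq_main}) alone.

The restriction to the diagonal matters. Let $n=2$ and $\varrho>0$, and choose $u,v\in(0,1)$ with $\log v/\log u<\varrho^2$. Then $C(u^t,v^t)/u^t=\PP(U_2\leq v^t\,|\,U_1\leq u^t)$ is less than one but tends to one both as $t\to0$ and as $t\to\infty$. Hence $C(u^t,v^t)$ is not even log-convex in $t$.


\section{Bounds}
\label{sec_bounds}

By Theorem \ref{thm_main}, every inequality for Laplace transforms applies to the diagonal of an admissible copula. We spell out the simplest one, log-convexity. Proofs are given in Section \ref{proof_bounds}.

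\begin{theorem}
Let $R$ be admissible. Then $\varepsilon(u):=u\,\delta'(u)/\delta(u)$ is nondecreasing, with limits $\kappa$ at $u=0$ and $n$ at $u=1$. Hence, for $0<u\leq u_0<1$,
\begin{equation}
\frac{u\,\delta'(u)}{\varepsilon(u_0)}\leq\delta(u)\leq\frac{u\,\delta'(u)}{\kappa},
\label{eq_bounds}
\end{equation}
and both constants are optimal.
\label{thm_bounds}
\end{theorem}

For $n=2$ and $u_0=1/2$ we have $\kappa=2/(1+\varrho)$ and $\delta(1/2)=\frac14+\frac1{2\pi}\arcsin(\varrho)$. Then (\ref{eq_bounds}) places $\delta(u)/(u\,g(u;\varrho))$ between $1+\frac2\pi\arcsin(\varrho)$ and $1+\varrho$. These are the bounds in Theorem 5.2 of Meyer (2009).

Under equicorrelation (\ref{eq_bounds}) can be iterated until only univariate functions remain:

\begin{theorem}
Let $\varrho_{ij}=\varrho\in[0,1)$ for all $i\neq j$, and put
\[
\beta_k:=\sqrt{\frac{1-\varrho}{(1+(k-1)\varrho)(1+k\varrho)}},\qquad
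B(u):=\prod_{k=0}^{n-1}\Phi\left(\beta_k\,\Phi^{-1}(u)\right).
\]
Then $\delta/B$ is nonincreasing on $(0,1)$, and
\[
1\leq\frac{\delta(u)}{B(u)}\leq\prod_{k=0}^{n-1}\frac{1+(n-1)\varrho}{1+k\varrho}.
\]
The two bounds are the limits of the ratio at $u=1$ and at $u=0$, respectively.
\label{thm_product}
\end{theorem}

Like the multivariate Mills' ratio bound of Savage (1962), the upper bound is asymptotically exact in the lower tail. It has no singularity at $u=1/2$ and is valid on the whole interval.


\section{Concordance}
\label{sec_concordance}

The normal copula increases with each correlation, cf.\ Plackett (1954) and Slepian (1962). On the diagonal this orders the expectations of the convex functions $N\mapsto u^N$. In Section \ref{proof_convex} we show that all convex functions are ordered:

\begin{theorem}
Let $R\leq\tilde R$ entrywise, and suppose that all matrices on the segment from $R$ to $\tilde R$ are admissible. Then the corresponding variables satisfy $\EE(h(N))\leq\EE(h(\tilde N))$ for every convex function $h$.
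\label{thm_convex}
\end{theorem}

The condition on the segment holds if both matrices are nested factor models with the same hierarchy, if both satisfy Theorem \ref{thm_examples}(c) with the same points, or if both satisfy Theorem \ref{thm_examples}(d).


\section{Univariate distributions}

We now apply the representation to three distributions on the line. Proofs are given in Sections \ref{proof_appl} and \ref{proof_dual}.

\subsection{The time to the first default}

Let $\tau_i:=-\log U_i$ be standard exponential default times, and let $\tau:=\min_i\tau_i$.

\begin{theorem}
Let $R$ be admissible. There are nonnegative random variables $\Lambda_1,\dots,\Lambda_n$, each with mean one and with sum $N$, such that
\[
\PP(\tau>s,\ \tau=\tau_i)=\EE\left(\frac{\Lambda_i}{N}\,e^{-sN}\right)\qquad\text{for all }i\text{ and all }s>0.
\]
The hazard rate of $\tau$ is nonincreasing, from $n$ at time zero to $\kappa$ at infinity.
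\label{thm_default}
\end{theorem}

So the time and the identity of the first default have the same joint law as in a frailty model, in which defaults are conditionally independent with constant intensities $\Lambda_i$. The statement does not cover later defaults.

\subsection{The supremum of a stationary process}

\begin{theorem}
Let $(X_t)$ be a centered stationary normal process with unit variance and continuous paths, whose correlation function is convex on $[0,\infty)$ and tends to zero. For every $T>0$ there is a random variable $N(T)$ with
\[
\PP\Big(\sup_{0\leq t\leq T}X_t\leq x\Big)=\EE\left(\Phi(x)^{N(T)}\right)\qquad\text{for all }x\in\RR.
\]
The persistence exponent $\vartheta(x):=-\lim_{T\to\infty}T^{-1}\log\PP(\sup_{0\leq t\leq T}X_t\leq x)$ is continuously differentiable on $\RR$.
\label{thm_process}
\end{theorem}

For continuity of $\vartheta$ in a much wider class of processes cf.\ Feldheim, Feldheim and Mukherjee (2021).

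\subsection{The Vasicek distribution}

Let $Z$ be standard normal. The variable
\[
P=\Phi\left(\frac{\Phi^{-1}(p)-\sqrt{\varrho}\,Z}{\sqrt{1-\varrho}}\right)
\]
has the Vasicek distribution with parameters $p,\varrho\in(0,1)$, cf.\ Vasicek (2002). Its moment $\EE(P^n)$ is the equicorrelated diagonal at $p$, so Theorem \ref{thm_main} gives $\EE(P^n)=\EE(p^N)$. This resembles the duality between the Wright--Fisher diffusion and the number of lineages in Kingman's coalescent. We now construct the process that takes the place of the coalescent.

By Theorem \ref{thm_uni}, and since $V(0^+)=1$ and $V(\infty)=0$, there is a measure $\Pi$ on $(0,\infty)$ with
\[
V(s)=\int e^{-sy}\,y\,\Pi(dy),\qquad \int y\,\Pi(dy)=1.
\]
Let $L$ be the L\'evy process that decreases at unit speed and jumps upwards with intensity measure $\Pi$, without compensation. Start it at $\theta>1$ and run it at speed $L(L-1)$:
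\begin{equation}
N_t:=L_{A^{-1}(t)},\qquad A(a):=\int_0^a\frac{db}{L_b(L_b-1)}.
\label{eq_timechange}
\end{equation}
For $\theta=1$ put $N_t:=1$.

\begin{theorem}
The Markov process $(N_t)$ is defined for all $t\geq0$, takes values in $[1,\infty)$, and is a martingale. For every real $\theta\geq1$,
\begin{equation}
\EE\left(P^\theta\right)=\EE\left(p^{N_t}\,\middle|\,N_0=\theta\right),\qquad t=-\log(1-\varrho).
\label{eq_dual}
\end{equation}
\label{thm_dual}
\end{theorem}

This describes $N$ in every nested factor model. Joining independent groups adds their independent variables $N$. Adding a common factor replaces $R$ by $\varrho\one\one^T+(1-\varrho)R$, hence $\delta(p)$ by $\EE(\delta(P))$. By (\ref{eq_dual}) it amounts to running the process from $N$ for the time $-\log(1-\varrho)$.


\begin{appendix}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm_examples}}
\label{proof_examples}

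In case (b) put $Q:=R^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\varrho_{ij}\geq0$. If we delete the index $k$ from $R$, the new inverse has the entries $Q_{ij}-Q_{ik}Q_{kj}/Q_{kk}$ and the row sums $(Q\one)_i-Q_{ik}(Q\one)_k/Q_{kk}$. Hence (b) passes to all principal submatrices, and (\ref{eq_adm}) follows.

Mart\'inez, Michon and San Mart\'in (1994) proved that a symmetric matrix which satisfies (a), and whose diagonal entries strictly exceed the other entries in their rows, has an inverse as in (b). This settles (a).

Conditions (c) and (d) pass to principal submatrices, so it suffices to show $R^{-1}\one\geq0$. Let $w$ maximize $2\cdot\one^Tw-w^TRw$ over $w\geq0$. Then $(Rw)_i\geq1$ for all $i$, with equality if $w_i>0$. We are done if $Rw\leq\one$. In case (c), the function $t\mapsto\sum_iw_iK(|t-t_i|)$ equals one at the points $t_i$ with $w_i>0$. It is convex between consecutive such points and does not increase as we move outwards from the extreme ones. So it never exceeds one. In case (d) we have $w\leq\one$, and $w_j=0$ implies $(Rw)_j\leq\sum_{i\neq j}\varrho_{ji}\leq1$.

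\subsection{Proof of Theorem \ref{thm_uni}}
\label{proof_uni}

Primes denote derivatives in $s$. From $s=-\log\Phi(x)$ we find
\begin{equation}
x'=-\frac1r,\qquad r'=x+r,\qquad r''=r'-\frac1r,\qquad V'=V-(r')^2.
\label{eq_ode}
\end{equation}
Here $r'$ and $V$ are the mean and the variance of $x-Z$ given $Z\leq x$, for standard normal $Z$. Hence $r'>0$ and $0<V<1$. Moreover $r(0^+)=0$ and $V(0^+)=1$, and the usual bound $r\leq|x|+1/|x|$ for $x<0$ shows that $r'(\infty)=0$. Multiplying the last two equations in (\ref{eq_ode}) by $e^{-s}$ and integrating up to infinity, we obtain
\begin{equation}
r'(s)=\int_0^\infty\frac{e^{-t}}{r(s+t)}\,dt,\qquad
V(s)=\int_0^\infty e^{-t}\,r'(s+t)^2\,dt.
\label{eq_renewal}
\end{equation}
In particular $V(\infty)=0$.

Call a smooth function $h$ \emph{$k$-monotone} if $(-1)^jh^{(j)}\geq0$ for $0\leq j\leq k$. Products preserve this property. It is equivalent to the same sign conditions for finite differences, so mixtures of translates preserve it as well.

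The function $1/r$ is $0$-monotone. Suppose that it is $k$-monotone. Then so is $r'$, by (\ref{eq_renewal}), and hence so is $-(1/r)'=r'\cdot(1/r)^2$. Therefore $1/r$ is $(k+1)$-monotone. By induction, $1/r$ and $r'$ are completely monotone. The same follows for $V$ from (\ref{eq_renewal}), and for $r/s$ from $r(s)/s=\int_0^1r'(ts)\,dt$.

If $h>0$ has a completely monotone derivative, then all powers $h^{-a}$, $a\geq0$, are completely monotone. This follows by induction on $k$, simultaneously for all $a$, from $-(h^{-a})'=ah'h^{-a-1}$. We apply it to $h=r$ and to
\[
h(s)=\frac{r(s)^2}{s}=2\int_0^1\left(1-V(ts)\right)dt,
\]
which gives the claims on $r^{-a}$ and $s/r^2$.

Finally, $\varphi(bx)$ is a constant multiple of $\varphi(x)^{b^2}=(re^{-s})^{b^2}$. Therefore
\begin{equation}
-\frac{d}{ds}\Phi(bx)=\frac{b\,\varphi(bx)}{r}=c_b\,e^{-b^2s}\,r^{-(1-b^2)},\qquad c_b:=b\,(2\pi)^{(b^2-1)/2}.
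\label{eq_scale}
\end{equation}
For $0\leq b\leq1$ the right hand side is completely monotone, and hence so is $\Phi(bx)$.

\subsection{Proof of Theorem \ref{thm_main} and of (\ref{eq_explicit})}
\label{proof_main}

For $j\notin I$ put
\[
m_j:=R_{jI}R_I^{-1}\one,\qquad \sigma_j^2:=1-R_{jI}R_I^{-1}R_{Ij},\qquad b_{Ij}:=\frac{1-m_j}{\sigma_j},
\]
with $m_j=0$ and $\sigma_j=1$ if $I$ is empty. Block inversion gives
\begin{equation}
\left(R_{I\cup\{j\}}^{-1}\one\right)_j=\frac{b_{Ij}}{\sigma_j},\qquad \kappa_{I\cup\{j\}}=\kappa_I+b_{Ij}^2.
\label{eq_block}
\end{equation}
Write $G_I:=g_{I^c|I}$, regarded as a function of $x$. Given $X_i=x$ for $i\in I$, we have $X_j=m_jx+\xi_j$, where the centered normal vector $\xi$ has variances $\sigma_j^2$ and a law not depending on $x$. Hence $G_I=\PP(\xi_j/\sigma_j\leq b_{Ij}x\text{ for all }j\notin I)$, and the chain rule yields
\begin{equation}
\frac{d}{dx}G_I=\sum_{j\notin I}b_{Ij}\,\varphi(b_{Ij}x)\,G_{I\cup\{j\}}.
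\label{eq_recursion}
\end{equation}

\emph{Sufficiency.} Let $R$ be admissible. By (\ref{eq_block}), $b_{Ij}\geq0$. With $w:=R_{I\cup\{j\}}^{-1}\one\geq0$ we may drop the nonnegative mixed terms $2w_iw_j\varrho_{ij}$ from the quadratic form and find
\begin{align*}
\kappa_{I\cup\{j\}}&=2\cdot\one^Tw-w^TR_{I\cup\{j\}}w\\
&\leq\left(2\cdot\one^Tw_I-w_I^TR_Iw_I\right)+\left(2w_j-w_j^2\right)\leq\kappa_I+1.
\end{align*}
Thus $0\leq b_{Ij}\leq1$. In the variable $s$, (\ref{eq_recursion}) reads
\[
-\frac{d}{ds}G_I=\sum_{j\notin I}\left(-\frac{d}{ds}\Phi(b_{Ij}x)\right)G_{I\cup\{j\}}.
\]
We have $G_I\geq0$ and $G_{\{1,\dots,n\}}=1$. By (\ref{eq_scale}) and downward induction on $|I|$, every $G_I$ is completely monotone in $s$. Since $R_{I\cup J}$ is admissible, the same holds for every $g_{J|I}$.

In particular $\delta=G_\emptyset$ is a mixture of powers. The mixing measure has mass $\delta(1^-)=1$ and defines $N$. For singletons, $b_{\{i\}j}=\sqrt{(1-\varrho_{ij})/(1+\varrho_{ij})}>0$, so $G_{\{i\}}\to1$ as $u\to1$. By (\ref{eq_recursion}), $\delta'(u)=\sum_iG_{\{i\}}$, and therefore $\EE(N)=\delta'(1^-)=n$.

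The smallest point of the support of $N$ is the limit of $-s^{-1}\log\delta(e^{-s})$ as $s\to\infty$. With $w:=R^{-1}\one\geq0$ we have
\[
\exp\left(-\kappa x^2/2-O(|x|)\right)\leq\delta\leq\PP\left(w^TX\leq\kappa x\right)=\Phi\left(\sqrt\kappa\,x\right)
\]
as $x\to-\infty$, where the lower bound comes from integrating the density over $[x-1,x]^n$. Since $s\sim x^2/2$, the limit is $\kappa$.

\emph{Necessity.} A mixture of powers is nondecreasing. Applied to $g_{\{j\}|I}=\Phi(b_{Ij}x)$ this gives $b_{Ij}\geq0$, and by (\ref{eq_block}) all vectors $R_I^{-1}\one$ are nonnegative. The diagonal of a bivariate margin has slope $2$ at $u=1$. If it is a mixture of powers, Jensen's inequality shows that it is at least $u^2$, and hence $\varrho_{ij}\geq0$.

\emph{The formula.} If all $b_{Ij}$ are positive then $G_I\to0$ as $x\to-\infty$ for every proper subset $I$. Integrating (\ref{eq_recursion}) repeatedly we obtain
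\[
\delta=\sum_\pi\PP\left(x\geq Y_1^\pi\geq\dots\geq Y_n^\pi\right),
\]
where the $Y_k^\pi$ are independent with distribution functions $y\mapsto\Phi(b_{I_{k-1}\pi_k}y)$. By Theorem \ref{thm_uni} we may take the variables $-\log\Phi(Y_k^\pi)$ to be conditionally independent and exponential with rates $S_k^\pi$. The conditional probability that they all exceed $s$ and appear in increasing order is the expression under the expectation in (\ref{eq_explicit}).

\subsection{Proof of Theorem \ref{thm_three}}
\label{proof_three}

Put $d_{ij}:=1-\varrho_{ij}>0$ for $i\neq j$, and $w:=R^{-1}\one$. By (\ref{eq_block}), $w_3$ has the sign of $d_{13}+d_{23}-d_{12}$, and similarly for $w_1$ and $w_2$. The condition $R_I^{-1}\one\geq0$ always holds for $|I|\leq2$. So admissibility is equivalent to the triangle inequalities, and by Theorem \ref{thm_main} it implies that $\delta$ is a mixture of powers.

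Now suppose that $\delta$ is a mixture of powers with measure $\mu$, but $d_{12}>d_{13}+d_{23}$. Then $w_1,w_2>0>w_3$, and (\ref{eq_block}) gives
\[
\kappa>\kappa_0:=\kappa_{\{1,2\}}=\frac{2}{1+\varrho_{12}}>1.
\]
Let $\delta_0$ be the diagonal of $(U_1,U_2)$, and let $\mu_0$ be its mixing measure. The Laplace transform of $\mu_0-\mu$ is
\[
D(s):=\PP(X_1\leq x,\ X_2\leq x,\ X_3>x).
\]
We will derive two incompatible estimates for $D$.

\emph{Step 1: the size of $D$.} For $x<0$, the density of $X$ at $x\one+y/|x|$ is a constant multiple of
\[
\exp\left(-\frac{\kappa x^2}{2}+w^Ty-\frac{y^TR^{-1}y}{2x^2}\right).
\]
The function $e^{w^Ty}$ is integrable on $\{y_1\leq0,\,y_2\leq0,\,y_3>0\}$. By dominated convergence, $D$ is asymptotic to a positive multiple of $|x|^{-3}e^{-\kappa x^2/2}$. Since $e^{-x^2/2}=\sqrt{2\pi}\,re^{-s}$ and $r\sim|x|\sim\sqrt{2s}$, there is $c>0$ with
\begin{equation}
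D(s)\sim c\,s^{(\kappa-3)/2}e^{-\kappa s}\qquad(s\to\infty).
\label{eq_D}
\end{equation}

\emph{Step 2: $\mu$ and $\mu_0$ agree on $[0,\kappa)$.} We use Phragm\'en's inversion argument. For $t<\kappa$,
\[
\int\left(1-\exp\left(-e^{s(t-\theta)}\right)\right)(\mu_0-\mu)(d\theta)=\sum_{k\geq1}\frac{(-1)^{k+1}}{k!}\,e^{kst}D(ks).
\]
As $s\to\infty$, the right hand side tends to zero by (\ref{eq_D}). The left hand side tends to $(\mu_0-\mu)([0,t))$ unless $t$ is an atom. This proves the claim. Since $\mu\geq0$, we conclude that
\begin{equation}
D(s)\leq\int_{[\kappa,\infty)}e^{-\theta s}\,\mu_0(d\theta).
\label{eq_Dupper}
\end{equation}

\emph{Step 3: $\mu_0$ has a locally bounded density on $(\kappa_0,\infty)$.} Put $b:=\sqrt{\kappa_0-1}$ and $a:=1-b^2\geq0$. By (\ref{eq_g}) and (\ref{eq_scale}),
\[
\int\theta(\theta-1)e^{-\theta s}\,\mu_0(d\theta)=\left(\frac{d^2}{ds^2}+\frac{d}{ds}\right)\delta_0(e^{-s})=2c_b\,e^{-\kappa_0s}\,r^{-a}.
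\]
So it suffices to show that the measure $\nu$ with Laplace transform $r^{-a}$ has a locally bounded density on $(0,\infty)$. The measure $y\,\nu(dy)$ has the transform $a\,r^{-a-1}r'$. By (\ref{eq_ode}),
\[
a\,r^{-a-2}-a\,r^{-a-1}r'=a\,r^{-a-1}\cdot(-r''),
\]
which is completely monotone. Hence $y\,\nu(dy)$ is dominated by the measure with transform
\[
a\,r^{-a-2}=\frac1s\cdot\left(a\,r^{-a}\cdot\frac{s}{r^2}\right).
\]
By Theorem \ref{thm_uni} the bracket is the transform of a locally finite measure $\lambda$. The dominating measure therefore has the locally bounded density $y\mapsto\lambda([0,y])$.

Step 3 and (\ref{eq_Dupper}) give $D(s)=O(s^{-1}e^{-\kappa s})$. This contradicts (\ref{eq_D}), because $\kappa>1$.

\subsection{Proof of Theorems \ref{thm_bounds} and \ref{thm_product}}
\label{proof_bounds}

We have $\varepsilon(u)=\EE(Nu^N)/\EE(u^N)$. This is the mean of $N$ under the law reweighted by $u^N$, and $u\,\varepsilon'(u)$ is the corresponding variance. Hence $\varepsilon$ is nondecreasing. It tends to $\EE(N)=n$ as $u\to1$, and to the smallest point $\kappa$ of the support as $u\to0$. This proves Theorem \ref{thm_bounds}.

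In the equicorrelated case we write $\delta_n(u;\varrho)$ and $\varepsilon_n(u;\varrho)$. Given $X_1$, the other variables are equicorrelated with correlation $\varrho/(1+\varrho)$. Therefore $\delta_n'(u;\varrho)=n\,\delta_{n-1}(g(u;\varrho);\varrho/(1+\varrho))$, that is,
\[
\delta_n(u;\varrho)=\frac{n\,u}{\varepsilon_n(u;\varrho)}\;\delta_{n-1}\left(g(u;\varrho);\frac{\varrho}{1+\varrho}\right).
\]
After $k$ steps the correlation is $\varrho_k:=\varrho/(1+k\varrho)$ and the argument is $u_k:=\Phi(\beta_kx)$, because $\beta_0=1$ and $\beta_{k+1}^2/\beta_k^2=(1-\varrho_k)/(1+\varrho_k)$. Hence
\[
\frac{\delta(u)}{B(u)}=\prod_{k=0}^{n-1}\frac{n-k}{\varepsilon_{n-k}(u_k;\varrho_k)}.
\]
By Theorem \ref{thm_bounds} each factor is nonincreasing in $u$. It tends to one as $u\to1$, and to $1+(n-k-1)\varrho_k=(1+(n-1)\varrho)/(1+k\varrho)$ as $u\to0$.

\subsection{Proof of Theorem \ref{thm_convex}}
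\label{proof_convex}

Let $i\neq j$ and $q:=2/(1+\varrho_{ij})$. The identity of Plackett (1954) states that
\[
\frac{\partial\delta}{\partial\varrho_{ij}}=\frac{e^{-qx^2/2}}{2\pi\sqrt{1-\varrho_{ij}^2}}\;G_{\{i,j\}}.
\]
Thus $s^{-2}\,\partial\delta/\partial\varrho_{ij}$ is a positive multiple of
\[
e^{-qs}\cdot(r/s)^2\cdot r^{-(2-q)}\cdot G_{\{i,j\}}.
\]
For an admissible matrix we have $q\leq2$, and all four factors are completely monotone. Integrating along the segment, we find that
\[
\frac{\EE(e^{-s\tilde N})-\EE(e^{-sN})}{s^2}=\int_0^\infty e^{-st}\left(\EE\big((t-\tilde N)^+\big)-\EE\big((t-N)^+\big)\right)dt
\]
is completely monotone. By uniqueness of Laplace transforms, the continuous function in brackets is nonnegative. Together with $\EE(N)=\EE(\tilde N)=n$, this is the standard criterion for the convex order.

\subsection{Proof of Theorems \ref{thm_default} and \ref{thm_process}}
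\label{proof_appl}

By Section \ref{proof_main}, $g_{\{i\}^c|\{i\}}$ is a mixture of powers with total mass one. Integrating it, we obtain
\[
\PP(\tau>s,\ \tau=\tau_i)=\int_0^ug_{\{i\}^c|\{i\}}(t)\,dt=\int e^{-\theta s}\,\mu_i(d\theta)
\]
for a measure $\mu_i$ on $[1,\infty)$ with $\int\theta\,\mu_i(d\theta)=1$. The sum $\mu:=\sum_i\mu_i$ is the law of $N$, and $\Lambda_i:=N\cdot(d\mu_i/d\mu)(N)$ has the required properties. The hazard rate of $\tau$ is $\varepsilon(e^{-s})$, so Theorem \ref{thm_bounds} completes the proof of Theorem \ref{thm_default}.

The process in Theorem \ref{thm_process} has a spectral density, by P\'olya's criterion. Its correlation matrices at distinct times are therefore nonsingular, and they are admissible by Theorem \ref{thm_examples}(c). Along increasing finite sets with dense union in $[0,T]$, the Laplace transforms from Theorem \ref{thm_main} converge to $F_T:=\PP(\sup_{[0,T]}X_t\leq x)$. Since $F_T\to1$ as $s\to0$, the continuity theorem yields $N(T)$. In particular $F_T>0$.

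By Slepian's inequality $-\log F_T$ is subadditive in $T$, so $\vartheta$ exists and is finite. The function $-\log F_T$ is convex in $x$, because normal measures are log-concave. It is concave in $s$, because $F_T$ is a Laplace transform. Both properties pass to $\vartheta$. Convexity gives $\vartheta'_-(x)\leq\vartheta'_+(x)$ for the one-sided derivatives. Concavity in $s$ gives the reverse inequality, since $x\mapsto s$ is a diffeomorphism. So $\vartheta$ is differentiable, and being convex it is continuously differentiable.

\subsection{Proof of Theorem \ref{thm_dual}}
\label{proof_dual}

The case $\theta=1$ is trivial, so let $\theta>1$. Since $(r^2/2)'=1-V$, we have
\[
\psi(s):=\frac{r(s)^2}{2}=s-\int\left(1-e^{-sy}\right)\Pi(dy),\qquad
\EE\left(e^{-s(L_a-\theta)}\right)=e^{a\psi(s)}.
\]
The increments of $L$ are nondegenerate and have mean zero. Hence the running infimum of $L$ reaches one at a finite time $T$. As $L$ decreases at most at unit speed, $1<L_b\leq1+T-b$ for $b<T$. So $A$ is finite on $[0,T)$ and tends to infinity at $T$. Thus (\ref{eq_timechange}) defines $N_t>1$ for all $t$. It is a Markov process, being a time change of $L$ by an additive functional.

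Put
\[
H(p,\theta):=\theta(\theta-1)\,\psi(-\log p)\,p^\theta\geq0.
\]
The process $e^{-sL_a}-\psi(s)\int_0^ae^{-sL_b}\,db$ is a martingale. We stop it at $\min(A^{-1}(t),m)$ and let $m\to\infty$, using bounded and monotone convergence. With $p=e^{-s}$ this gives
\begin{equation}
\EE\left(p^{N_t}\right)=p^\theta+\int_0^t\EE\left(H(p,N_b)\right)db.
\label{eq_genN}
\end{equation}

Let $W$ be a Brownian motion independent of $L$, and put
\[
P_t:=\Phi\left(e^{t/2}\left(\Phi^{-1}(p)-W_{1-e^{-t}}\right)\right).
\]
Then $P_t$ has the Vasicek distribution with parameters $p$ and $1-e^{-t}$. It is the conditional probability of $\{W_1\leq\Phi^{-1}(p)\}$ given $W$ up to time $1-e^{-t}$, hence a martingale. Its quadratic variation grows at the rate $\varphi(\Phi^{-1}(P_t))^2=2\psi(-\log P_t)P_t^2$. By It\^o's formula,
\begin{equation}
\EE\left(P_t^\theta\right)=p^\theta+\int_0^t\EE\left(H(P_a,\theta)\right)da.
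\label{eq_genP}
\end{equation}

We conclude by the usual duality argument, cf.\ Section 4.4 of Ethier and Kurtz (1986). Let $f(a,b):=\EE(P_a^{N_b})$ and $h(a,b):=\EE(H(P_a,N_b))$. By independence, (\ref{eq_genN}) and (\ref{eq_genP}),
\[
f(a,b)-f(a,0)=\int_0^bh(a,b')\,db',\qquad f(a,b)-f(0,b)=\int_0^ah(a',b)\,da'.
\]
Put $b=t-a$ and integrate both equations over $a\in[0,t]$. By Tonelli's theorem both right hand sides become the integral of $h$ over the triangle $\{a,b\geq0,\ a+b\leq t\}$, which is finite because $0\leq f\leq1$. Hence $\int_0^tf(a,0)\,da=\int_0^tf(0,b)\,db$ for all $t$. Both integrands are continuous by (\ref{eq_genN}) and (\ref{eq_genP}). So $f(t,0)=f(0,t)$, which is (\ref{eq_dual}).

Finally, differentiating under the expectation and completing the square in $Z$ gives
\[
\frac{d}{dp}\EE\left(P^\theta\right)=\theta\cdot\EE\left(\Phi\left(\sqrt{1-\varrho}\,\Phi^{-1}(p)-\sqrt\varrho\,Z\right)^{\theta-1}\right),
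\]
which tends to $\theta$ as $p\to1$. By (\ref{eq_dual}), $\EE(N_t\,|\,N_0=\theta)=\theta$. The Markov property now shows that $(N_t)$ is a martingale.

\end{appendix}

\section*{References}
\begin{description}
\item Baricz, \'A. (2008). Mills' ratio: monotonicity patterns and functional inequalities. \emph{J. Math. Anal. Appl.} 340.
\item Biskup, M. and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.} 345.
\item Cheverud, J. M. (2001). A simple correction for multiple comparisons in interval mapping genome scans. \emph{Heredity} 87.
\item Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\item Feldheim, N., Feldheim, O. and Mukherjee, S. (2021). Persistence and ball exponents for Gaussian stationary processes. arXiv preprint.
\item Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. \emph{J. Multivariate Anal.} 102.
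\item Lalley, S. P. and Sellke, T. (1987). A conditional limit theorem for the frontier of a branching Brownian motion. \emph{Ann. Probab.} 15.
\item Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. \emph{Z. Wahrsch. Verw. Gebiete} 65.
\item Mart\'inez, S., Michon, G. and San Mart\'in, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. \emph{SIAM J. Matrix Anal. Appl.} 15.
\item Meyer, C. (2009). The bivariate normal copula. arXiv preprint.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3.
\item Miwa, T., Hayter, A. J. and Kuriki, S. (2003). The evaluation of general non-centred orthant probabilities. \emph{J. Roy. Statist. Soc. B} 65.
\item Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
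\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41.
\item Savage, I. R. (1962). Mills' ratio for multivariate normal distributions. \emph{J. Res. Nat. Bur. Standards B} 66.
\item Schilling, R. L., Song, R. and Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions}, 2nd edn. De Gruyter.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41.
\item Steck, G. P. and Owen, D. B. (1962). A note on the equicorrelated multivariate normal distribution. \emph{Biometrika} 49.
\item Turner, A. and Whitehead, J. (2014). Partial stochastic dominance for the multivariate Gaussian distribution. arXiv:1407.0936.
\item Vasicek, O. (2002). Loan portfolio value. \emph{Risk} 15.
\item Willink, R. (2004). Bounds on the bivariate normal distribution function. \emph{Comm. Statist. Theory Methods} 33.
\end{description}

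\end{document}
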